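# EXPECTED IMPROVEMENT ATTAINS THE OCBA RATIOS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of Ryzhov's theorem that, in independent normal ranking and selection, expected improvement (EI) asymptotically samples the suboptimal designs in the ratios prescribed by optimal computing budget allocation (OCBA). The proof compares the logarithms of two EI values at the last time one of the two designs was simulated. It applies directly to the stochastic policy, and its only probabilistic ingredient is the strong law of large numbers. The same comparison gives the exact logarithmic growth of the suboptimal sample sizes, as well as the limiting ratios of the knowledge gradient policy.

## 1 INTRODUCTION

We revisit a theorem presented in Ryzhov (2015), with full proofs published in Ryzhov (2016). Its setting is ranking and selection (R&S), where simulation runs are divided among finitely many designs in order to find the one with the largest mean. The OCBA approach (Chen et al. 2000) obtains an allocation by solving a static optimization problem. The EI approach (Jones, Schonlau, and Welch 1998) scores every design before each run and simulates the one with the highest score. Ryzhov showed that the two approaches agree, in the limit, on the relative sample sizes of the suboptimal designs. He also found the limiting ratios of the knowledge gradient (KG) policy of Frazier, Powell, and Dayanik (2008).

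The argument outlined in Ryzhov (2015) begins with a deterministic version of EI, in which true means replace their estimates. After a tail comparison, it establishes that the EI values have bounded ratios, that suboptimal designs receive a vanishing share of the budget, that their sample sizes are comparable, and that each sampling ratio has a single accumulation point. A perturbation argument then transfers the limit to the stochastic policy. For KG, Li and Gao (2022) give a second derivation through finite-time bounds. It yields more information, but requires concentration inequalities and a preliminary lower bound on the growth of the sample sizes.

We show that only a crude tail bound and consistency are needed as preparation. The negative logarithm of a suboptimal design's EI value is asymptotically linear in its sample size. Neither a vanishing estimation error nor one additional run affects this leading term. Consequently, the inequality that held when a design was last chosen remains asymptotically valid at the present time. Applying this fact to each of two designs proves the theorem.

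The individual ideas have precedents. Comparing indices at the last sampling time is standard in bandit theory; a close example is the analysis of upper confidence bounds in Section 5.1 of Khamaru and Zhang (2024). The device also appears in R&S (Wang and Zhou 2022), and it underlies the min-max inequality for divisor methods of apportionment (Balinski and Young 1982). The logarithmic tail behavior of the EI function is noted by Qin, Klabjan, and Russo (2017), who also credit Ryzhov (2016) with the logarithmic order of the suboptimal sample sizes. Our consistency argument is the usual one (see Frazier, Powell, and Dayanik 2008, or Li, Gao, and Shi 2022). Our contribution is the short proof obtained by combining these ideas, and we prove each of them in the form needed.

Section 2 defines the model and the policies. Section 3 contains the proofs. Section 4 works through an example, and Section 5 closes with some caveats.

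## 2 THE INDEPENDENT NORMAL MODEL

There are $M\ge 2$ designs with fixed means $\mu_x$ and known standard deviations $\lambda_x>0$. The best design $x^*$ is unique, and its mean is $\mu_*$. The $k$th run of design $x$ returns $Y_{x,k}\sim\mathcal N(\mu_x,\lambda_x^2)$, and all outputs are independent. By the strong law of large numbers, almost surely

$$\lim_{k\to\infty}\frac1k\sum_{j=1}^k Y_{x,j}=\mu_x\qquad\text{for every }x. \tag{1}$$

Let $x^n$ be the design chosen after $n$ runs. Let $N_x^n$ be the number of times $m<n$ with $x^m=x$, and let $\theta_x^n$ be the average of the first $N_x^n$ outputs of $x$. As in Ryzhov (2015), the prior is noninformative, so the first $M$ runs simulate each design once. For $n\ge M$, the policy chooses $x^n\in\arg\max_x v_x^n$, with ties broken arbitrarily.

Both the EI and KG criteria have the form

$$v_x^n=\frac{\lambda_x}{\sqrt{K_x^n}}\,f\left(-c_x^n\sqrt{K_x^n}\right),\qquad f(z)=z\Phi(z)+\phi(z), \tag{2}$$

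where $\phi$ and $\Phi$ are the standard normal density and distribution function, and

$$\text{EI:}\qquad K_x^n=N_x^n,\qquad c_x^n=\frac{\max_y\theta_y^n-\theta_x^n}{\lambda_x}, \tag{3}$$

$$\text{KG:}\qquad K_x^n=N_x^n(N_x^n+1),\qquad c_x^n=\frac{\left|\theta_x^n-\max_{y\ne x}\theta_y^n\right|}{\lambda_x}. \tag{4}$$

For the policy under discussion, $c_x$ denotes the value of $c_x^n$ when every $\theta_y^n$ is replaced by $\mu_y$.

From now on, we fix *any* array of outputs satisfying (1), so all of our arguments are deterministic. The conclusions hold almost surely for the stochastic policies. They also hold for the deterministic "modified" policies of Ryzhov (2015), which correspond to the particular array $Y_{x,k}=\mu_x$. For sequences, we write $a_n\sim b_n$ when $a_n/b_n\to1$.

## 3 LIMITING SAMPLING RATIOS

We first prove three short propositions that serve both policies. We then apply them to EI and to KG.

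### 3.1 Analysis of the EI Policy

Since we will take logarithms, rough bounds on $f$ are enough.

**Proposition 1** For $z\ge0$, we have $\frac12\phi(z+1)\le f(-z)\le\phi(z)$.

*Proof.* Write
$$f(-z)=\phi(z)-z\Phi(-z)=\int_0^\infty t\,\phi(z+t)\,dt.$$
The middle expression gives the upper bound. For the lower bound, restrict the integral to $0\le t\le1$, where $\phi(z+t)\ge\phi(z+1)$. ∎

Thus $f(-z)>0$ and $-2\log f(-z)=z^2+O(1+z)$, uniformly in $z\ge0$. Substituting into (2) gives

$$-2\log v_x^n=(c_x^n)^2K_x^n+\log K_x^n+O\left(1+c_x^n\sqrt{K_x^n}\right), \tag{5}$$

where the implied constant depends only on $\lambda_x$.

Next, we check that no design is abandoned.

**Proposition 2** Under either policy, $N_x^n\to\infty$, $\theta_x^n\to\mu_x$ and $c_x^n\to c_x$ for every $x$.

*Proof.* Each sequence $\theta_x^n$ is eventually constant if $N_x^n$ is bounded, and tends to $\mu_x$ otherwise, by (1). Hence every $c_x^n$ has a finite limit.

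Some design $y$ is chosen infinitely often, and for this design $v_y^n\le\lambda_y\phi(0)/\sqrt{K_y^n}\to0$. If $N_x^n$ were bounded for some $x$, then $v_x^n$ would have a positive limit, because $f$ is continuous and positive. We would then have $v_x^n>v_y^n$ for all large $n$, so $y$ would be chosen only finitely often, a contradiction. Therefore every $N_x^n\to\infty$, and the other two claims follow from (1). ∎

We now come to the main step. When the logarithm of each criterion behaves like a regular function of the design's own sample size, the policy equalizes these functions.

**Proposition 3** Let $x,y$ be two designs. For each $u\in\{x,y\}$, suppose that
$$-2\log v_u^n\sim g_u(N_u^n),$$
where $g_u$ is nondecreasing, $g_u(k)\to\infty$, and $g_u(k+1)\sim g_u(k)$ as $k\to\infty$. Then $g_x(N_x^n)\sim g_y(N_y^n)$.

*Proof.* Let $m=m(n)$ be the last time before $n$ at which $x$ was chosen. Then $N_x^n=N_x^m+1$ and $N_y^m\le N_y^n$. By Proposition 2, $m\to\infty$ as $n\to\infty$, and so do $N_x^m$ and $N_y^m$. Once $m\ge M$, the choice of $x$ means that $v_x^m\ge v_y^m$. Therefore

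$$g_x(N_x^n)\;\sim\;g_x(N_x^m)\;\sim\;-2\log v_x^m\;\le\;-2\log v_y^m\;\sim\;g_y(N_y^m)\;\le\;g_y(N_y^n). \tag{6}$$

All terms are eventually positive, so $\limsup_n g_x(N_x^n)/g_y(N_y^n)\le1$. Exchanging $x$ and $y$ completes the proof. ∎

It remains to read off the functions $g_x$ from (5).

**Theorem 1** Under the EI policy, with $c_x=(\mu_*-\mu_x)/\lambda_x$, we have

$$\lim_{n\to\infty}\frac{N_x^n}{N_y^n}=\left(\frac{c_y}{c_x}\right)^2\qquad\text{for all }x,y\ne x^*. \tag{7}$$

Moreover, $N_{x^*}^n\sim n$, and $N_x^n\sim c_x^{-2}\log n$ for every $x\ne x^*$.

*Proof.* For $x\ne x^*$, Proposition 2 gives $N_x^n\to\infty$ and $c_x^n\to c_x>0$. Hence (5) yields $-2\log v_x^n\sim c_x^2N_x^n$. Proposition 3, with $g_u(k)=c_u^2k$, gives $c_x^2N_x^n\sim c_y^2N_y^n$ for $x,y\ne x^*$. This is (7).

For large $n$, the design $x^*$ has the largest sample mean, so $c_{x^*}^n=0$ and (5) yields $-2\log v_{x^*}^n\sim\log N_{x^*}^n$. Proposition 3, now with $g_{x^*}(k)=\log k$, gives
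$$c_x^2N_x^n\sim\log N_{x^*}^n\le\log n\qquad\text{for }x\ne x^*.$$
The sample sizes sum to $n$, so $N_{x^*}^n=n-O(\log n)$. In particular, $\log N_{x^*}^n\sim\log n$, which proves the remaining claims. ∎

Theorem 1 contains both Theorem 1 of Ryzhov (2015) and its stochastic version in Section 3.4 of that paper. Propositions 3 and 4 of that paper, which precede the theorem there, are now consequences of it. The assumption made there that the constants $c_x$ are distinct is not needed.

### 3.2 Analysis of the KG Policy

Under KG, we have $c_x=|\mu_x-\max_{y\ne x}\mu_y|/\lambda_x$. This is positive for every design, including $x^*$.

**Theorem 2** Under the KG policy, $\lim_{n\to\infty}N_x^n/N_y^n=c_y/c_x$ for all $x,y$.

*Proof.* By (4), (5) and Proposition 2, we have $-2\log v_x^n\sim(c_xN_x^n)^2$ for every $x$. Apply Proposition 3 with $g_u(k)=(c_uk)^2$ and take square roots. ∎

### 3.3 Recovering the OCBA Ratios

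The OCBA allocation of Chen et al. (2000) is specified by

$$\frac{N_x}{N_y}=\frac{\lambda_x^2(\mu_*-\mu_y)^2}{\lambda_y^2(\mu_*-\mu_x)^2}\quad(x,y\ne x^*),\qquad\frac{N_{x^*}^2}{\lambda_{x^*}^2}=\sum_{x\ne x^*}\frac{N_x^2}{\lambda_x^2}. \tag{8}$$

The first ratio is exactly the limit in (7), which is the claimed equivalence between EI and OCBA.

When $M=2$, (8) reduces to $N_1/N_2=\lambda_1/\lambda_2$. In that case, both KG constants have numerator $|\mu_1-\mu_2|$, so Theorem 2 gives the same ratio.

### 3.4 Relaxing the Assumptions

The proofs use the outputs only through (1). Thus, if the criteria (2) are applied to non-normal or dependent outputs satisfying a strong law, the limits are unchanged. If the means are themselves random, the results apply conditionally on them.

Independent proper priors $\mathcal N(\theta_x^0,(\sigma_x^0)^2)$ are also covered. With $\kappa_x=(\lambda_x/\sigma_x^0)^2$, one replaces $N_x^n$ by $N_x^n+\kappa_x$ in the definition of $K_x^n$, and uses the posterior mean
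$$\theta_x^n=\frac{\kappa_x\theta_x^0+\sum_{j\le N_x^n}Y_{x,j}}{\kappa_x+N_x^n}.$$
This sequence is still eventually constant when $N_x^n$ is bounded, and still tends to $\mu_x$ otherwise. The leading term of $K_x^n$ is unchanged, so the same proofs apply.

Finally, the proof of (7) does not use uniqueness of the best design. If several designs tie for best, (7) still holds for any two strictly suboptimal designs.

## 4 ILLUSTRATIVE EXAMPLE

Take three designs with means $1,\frac12,0$ and unit variances. By (8), OCBA divides the budget in the proportions $\sqrt{17}:4:1$.

For EI, we have $c_2=\frac12$ and $c_3=1$. The quantities equalized by Proposition 3 are $\log N_1^n$, $N_2^n/4$ and $N_3^n$. Hence $N_2^n\sim4\log n$ and $N_3^n\sim\log n$. The OCBA ratio $4:1$ is reproduced, although within a vanishing share of the budget.

For KG, the constants are $\frac12,\frac12,1$. The equalized quantities are $(N_1^n/2)^2$, $(N_2^n/2)^2$ and $(N_3^n)^2$, so the limiting proportions are $2:2:1$.

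## 5 CONCLUSION

We have derived the limiting allocations of EI and KG from the single comparison (6). It requires only the leading term of the logarithm of each criterion, and consistency alone determines that term. For this reason, the proof needs no bound on the ratios of the criteria, no study of accumulation points, and no transfer from a deterministic policy to a stochastic one.

Two limitations should be noted. First, the argument gives no finite-time bounds, and, like Ryzhov (2015), we have treated known variances only. Unknown variances are studied in Ryzhov (2016). Second, the agreement between EI and OCBA concerns only the suboptimal designs. Because these receive a vanishing share of the budget, it does not imply an optimal rate of learning (Russo 2016; Qin, Klabjan, and Russo 2017).
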